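# The price of making coverage independent of interval length: Width Balancing and Multiscale Widening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction intervals for a time series should cover at the nominal rate whether they turn out short or long. We show that this can be guaranteed for every bounded sequence, and we determine its cost. Suppose the mean Winkler score may exceed that of the base forecasts by $\varepsilon$. Then, as $T$ grows, the number of misses can be kept within $O(\varepsilon^{-1}\log T)$ of its nominal value, simultaneously over all ranges of the reported length and all periods up to time $T$. A lower bound for i.i.d. data matches this up to a universal constant. Randomization is necessary, and methods that keep the centre of the base interval cannot improve on order $\sqrt T$. When only undercoverage matters, a second method that merely widens the base interval bounds the excess misses over every set of lengths by $O(\varepsilon^{-1}\log^2(2/\varepsilon))$, for all time and with high probability.

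## 1. Context of the problem

A short prediction interval tells its user that the case is easy, and decisions are taken on that basis. Sebastián, González-Guillén and Juan (2024) therefore ask for two properties beyond marginal validity. The length should follow the difficulty of the prediction, and the empirical coverage should be $1-\alpha$ among the intervals of any given approximate length.

Their Width-Adaptive Conformal Inference (WACI) obtains the second property, under a boundedness assumption, for the length *before* correction. As they point out, this is not the property they asked for. The obstacle is that correcting an interval changes its length, and so moves it into a different group. This paper obtains the property for the reported length.

Fix $\alpha\in(0,1/2]$. At time $t$, nonempty closed base intervals $B_{t,1},\dots,B_{t,M}\subseteq[0,1]$ are revealed, for instance by several quantile regressions. The method reports a closed interval $C_t\subseteq\mathbb R$, possibly at random, and then $y_t\in[0,1]$ is observed. The data may depend on the whole past, including earlier reports. We require only that $y_t$ be independent of the current random draw, given the past and the current base intervals. Every fixed sequence is allowed.

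Write $\mathrm{err}_t=\mathbb 1(y_t\notin C_t)$. For a period $\mathcal T$, meaning a set of consecutive times, and a set of lengths $I$, let

$$Z(\mathcal T,I)=\sum_{t\in\mathcal T:\ |C_t|\in I}(\mathrm{err}_t-\alpha).$$

The dependence of coverage on length is measured by

$$D_T=\max\big\{|Z(\mathcal T,I)|:\ \mathcal T\subseteq[1,T]\text{ a period},\ I\subseteq[0,\infty]\text{ an interval}\big\}.$$

If $N$ reports in some period have lengths in $I$, their empirical coverage is within $D_T/N$ of $1-\alpha$. The range $I$ may be chosen after seeing the results, and it may be a single point.

A small $D_T$ is worthless on its own, since one could report a fixed long interval and move it off the data on a fraction $\alpha$ of the steps. We therefore measure efficiency by the Winkler score

$$W(C,y)=|C|+\tfrac2\alpha\,\mathrm{dist}(y,C),$$

which is a proper scoring rule (Gneiting and Raftery, 2007). The excess score over the $m$-th base forecast is

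$$R_m(\mathcal T)=\sum_{t\in\mathcal T}\big[W(C_t,y_t)-W(B_{t,m},y_t)\big].$$

Throughout, $\varepsilon\in(0,1]$ is the excess allowed per step, $\delta\in(0,1)$ is a failure probability, and $L=\log(2/(\alpha\varepsilon))$. The letters $c,c_0,c_1$ denote positive universal constants, and $c$ may change from one occurrence to the next.

We prove three results.

1. **Width Balancing** (Theorem 1) has excess score $\varepsilon$ per step, plus a term logarithmic in $T$, on every period. One version guarantees $D_T\le cL\varepsilon^{-1}\log(2MT/(\alpha\varepsilon\delta))$ on every path. Another guarantees $\limsup_T D_T/\log T\le c/\varepsilon$.

2. **Multiscale Widening** (Theorem 2) only enlarges a base interval. It controls undercoverage on arbitrary sets of lengths, also within overlapping groups, with a bound that does not depend on $T$.

3. **Lower bounds** (Theorem 3) show that the order $\varepsilon^{-1}\log T$ is optimal and that Theorem 2 is optimal up to logarithmic factors. They also show that neither a deterministic method nor one that keeps the base centre can satisfy Theorem 1.

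Section 2 reviews earlier work and the forecasting tool that we use. Section 3 presents the two methods, Section 4 gives the lower bounds, and Section 5 concludes.

## 2. Prior work on conditional coverage

### 2.1. General overview

For i.i.d. data, Angelopoulos et al. (2021) use coverage stratified by set size as a diagnostic. Feldman et al. (2021) penalize dependence between coverage and length when fitting a quantile regression. For arbitrary sequences, Adaptive Conformal Inference (ACI; Gibbs and Candès, 2021) keeps the marginal sum $\sum_{t\le T}(\mathrm{err}_t-\alpha)$ bounded. Gui, Barber and Ma (2026) determine how much such marginal constraints force a method to disagree with an oracle. Their optimal method sometimes forces a miss or a cover, a device that we also use.

The closest guarantees come from multivalid prediction. Gupta et al. (2022) and Bastani et al. (2022) control coverage in fixed buckets of endpoints or thresholds, with cumulative errors of square-root order, when the outcome distributions are smooth. Ramalingam et al. (2025) relate such guarantees to swap regret. Noarov et al. (2023) obtain coverage conditional on set size in online classification, again at square-root rates. Theorem 1 has logarithmic error on all ranges of lengths and needs no smoothness.

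Calibration at a small loss of accuracy has mostly been studied for probability forecasts. Hu, Tian and Yang (2026) obtain cumulative calibration error $T^{2/3}$ with excess squared loss $T^{1/3}$, and show that this pair is optimal. Collina et al. (2026) show that $T^{2/3}$ is, up to logarithms, the optimal order for online multicalibration. These results count errors of both signs. Theorem 2 counts only undercoverage and reaches order $\sqrt T$, up to logarithms, for both the error and the excess score.

### 2.2. Defensive forecasting

Both of our methods use defensive forecasting (Vovk et al., 2005), in the one-step minimax form common in online calibration (Gupta et al., 2022; Lee et al., 2022). The two lemmas below are standard in kind, and we include their proofs.

A *test* is a process that starts at 1 and is multiplied at each step by a factor in $(0,3]$. The factor is a function of the method's action and of $y_t$, and this function is known before the action is chosen. Given countably many tests, with positive weights summing to at most 1, let $V_t$ be their weighted sum.

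**Lemma 1.** Suppose that finitely many actions are available at step $t$. Suppose also that, for every finitely supported law of $Y\in[0,1]$, some random action independent of $Y$ gives every factor mean at most 1. Then there is a distribution over actions under which the mean of $V_t$ is at most $V_{t-1}$ for every value of $y_t$.

*Proof.* For each $y$, the distributions satisfying the required inequality form a closed subset of a simplex. By von Neumann's minimax theorem, any finitely many of these subsets intersect. By compactness, all of them do. ∎

Drawing from such a distribution, say the one of least Euclidean norm, makes $V$ a nonnegative supermartingale. Thus $\mathbb EV_t\le1$, and Ville's inequality gives $\mathbb P(\sup_tV_t>1/\delta)\le\delta$.

**Lemma 2.** Let $\kappa=\alpha\varepsilon/1040$.

(a) If $\mathrm{err}$ is Bernoulli with mean $p\le\alpha(1-\eta)$, and $\lambda,\eta\in(0,1]$, then $\mathbb Ee^{\lambda(\mathrm{err}-\alpha)}\le e^{-\alpha\lambda(\eta-\lambda)}$.

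(b) If $|X|\le13/\alpha$, $\mathbb EX\le3\varepsilon/4$ and $\mathbb EX_+\le10$, then $\mathbb Ee^{\kappa(X-\varepsilon)}\le1$.

*Proof.* We use $e^x\le1+x+x^2$ for $|x|\le1$. In (a), the logarithm of the mean is at most

$$p(e^\lambda-1)-\alpha\lambda\le\alpha\lambda\big[(1-\eta)(1+\lambda)-1\big]\le\alpha\lambda(\lambda-\eta).$$

In (b), put $a=13/\alpha$, so that $\kappa a=\varepsilon/80$. Since $X^2\le a(2X_+-X)$,

$$\mathbb Ee^{\kappa X}\le1+\kappa(1-\kappa a)\,\mathbb EX+20\kappa^2a\le1+\kappa\varepsilon.\qquad∎$$

## 3. Our proposal

### 3.1. Width Balancing

Moving an interval changes its coverage without changing its length. Width Balancing uses this freedom twice. On most steps it aims at slight overcoverage, and a small random translation removes the effect of ties. On a few steps it spends the accumulated surplus by moving an interval off the data. The main difficulty is to choose the length at which to spend it. Balancing each length separately would allow the errors of all the lengths in a range to add up.

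Set

$$\theta=\frac{\alpha\varepsilon}{128},\quad n=\Big\lceil\frac2\theta\Big\rceil,\quad K=\Big\lceil\frac{8n}\varepsilon\Big\rceil,\quad\Delta=\frac2K,\quad\lambda=\frac\varepsilon{256},\quad\rho=\frac\varepsilon{64K},\quad\gamma=\frac{\rho\alpha\lambda^2}2.$$

Note that $K\le c/(\alpha\varepsilon^2)$. An interval of length $k\Delta$, with $1\le k\le K$, has *index* $k$. A *window* is a nonempty set of consecutive indices. Let $\mathcal A$ be the finite set of intervals $[i\Delta,(i+k)\Delta]$ with $i\in\mathbb Z$, $-1\le i\Delta\le2$ and $1\le k\le K$.

To charge overcoverage in advance for its later correction, define

$$X_{t,0}=\tfrac8\alpha(\alpha-\mathrm{err}_t),\qquad X_{t,m}=W(C_t,y_t)-W(B_{t,m},y_t)+X_{t,0}\quad(1\le m\le M).$$

For $C_t\in\mathcal A$, both scores lie in $[0,5/\alpha]$, so $|X_{t,m}|\le13/\alpha$.

The next lemma describes what could be done if the law of $y_t$ were known. Smoothing by added noise already appears in Gupta et al. (2022) and Bastani et al. (2022). Here the noise becomes a translation, so it leaves the reported length unchanged.

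**Lemma 3.** For every law of $Y\in[0,1]$, there are $k_0\in\{1,\dots,K\}$ and a random $C\in\mathcal A$, independent of $Y$, with the following properties.

(a) The index of $C$ lies in $\{k_0,\dots,K\}$ and takes each of these values with probability at least $\rho$.

(b) Given the index, the mean of $e^{\lambda(\mathrm{err}-\alpha)}$ is at most $e^{-\alpha\lambda^2}$.

(c) For any base intervals, $\mathbb Ee^{\kappa(X_m-\varepsilon)}\le1$ for $0\le m\le M$.

*Proof.* Let $U$ be uniform on $\{0,\Delta,\dots,(n-1)\Delta\}$ and independent of $Y$, and put $Y'=Y+U$. Then $0\le U\le\varepsilon/4$, and $Y'$ falls in any half-open interval of length $\Delta$ with probability at most $1/n\le\theta/2$.

Let $l$ be the largest multiple of $\Delta$ with $\mathbb P(Y'<l)\le(\alpha-\theta)/2$. Let $u$ be the smallest with $\mathbb P(Y'>u)\le(\alpha-\theta)/2$. Both lie in $[0,5/4]$, and both tail probabilities are at least $\alpha/2-\theta$. Since $\mathbb P(l\le Y'\le u)\ge1/2>1/n$, we have $u-l=k_0\Delta$ with $1\le k_0\le K$.

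For $k_0\le k\le K$, put $A_k=[l,l+k\Delta]$ and $s_k=\alpha-\mathbb P(Y'\notin A_k)$. Then $\theta\le s_k\le\alpha$ and $s_{k_0}\le2\theta$. The expected score of $[v,w]$ against $Y'$ is the convex function

$$w-v+\tfrac2\alpha\mathbb E(v-Y')_++\tfrac2\alpha\mathbb E(Y'-w)_+.$$

At the endpoints of $A_k$ it has the subgradient $(-g_1,g_2)$, where

$$g_1=1-\tfrac2\alpha\mathbb P(Y'<l)\ge0,\qquad g_2=1-\tfrac2\alpha\mathbb P(Y'>l+k\Delta)\ge0,$$

and $g_1+g_2=2s_k/\alpha$. For $B=[v,w]\subseteq[0,1]$, the interval $B'=[v,w+\varepsilon/4]$ satisfies $W(B',Y')\le W(B,Y)+\varepsilon/4$. Its endpoints are within 4 of those of $A_k$. Hence

$$\mathbb EW(A_k,Y')\le\mathbb EW(B,Y)+\varepsilon/4+8s_k/\alpha.\tag{1}$$

Draw $k$ independently, giving probability $\rho$ to each value above $k_0$ and the remainder to $k_0$. Set $C=A_k-U$. This interval belongs to $\mathcal A$, and its error and score at $Y$ are those of $A_k$ at $Y'$.

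Part (a) is immediate. Part (b) is Lemma 2(a) with $\eta=\theta/\alpha=2\lambda$. For (c), note that $\mathbb Es_k\le2\theta+K\rho\alpha=\alpha\varepsilon/32$. So $\mathbb EX_0\le\varepsilon/4$, and (1) gives $\mathbb EX_m\le3\varepsilon/4$. Taking $B=[0,1]$ in (1) gives $\mathbb EW(C,Y)\le3/2$. Since $X_m\le W(C,Y)+8$, Lemma 2(b) applies. ∎

#### 3.1.1. The method and its correction rules

The method uses *score tests*, of total weight at most $1/2$. For each $0\le m\le M$ and each start time $s\ge1$, there is a test of weight $1/(2(M+1)s(s+1))$ with factor $e^{\kappa(X_{t,m}-\varepsilon)}$ at regular steps $t\ge s$. It also uses *coverage tests*, of total weight at most $1/2$, which depend on the correction rule. All factors not specified equal 1.

**Algorithm (Width Balancing).** At time $t$, take the first case that applies.

1. *Safe step.* If $V_{t-1}>t(t+1)/\delta$, report an interval of length 3. Report $[2,5]$ if the sum of $\mathrm{err}-\alpha$ over the earlier safe steps is negative, and $[-1,2]$ otherwise.
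2. *Corrective step.* If the correction rule requests an index $k$, report $[-(k+1)\Delta,-\Delta]$.
3. *Regular step.* Otherwise, draw $C_t\in\mathcal A$ as in Lemma 1.

For a window $J$, let $\mu_t(J)$ be the sum of $\mathrm{err}-\alpha$ over the regular and corrective steps up to time $t$ with index in $J$. Put $S_t(x)=\mu_t(\{1,\dots,x\})$ and $S_t(0)=0$.

**Rule I (logarithmic allowance).** Let

$$b_t=1+\lambda^{-1}\log\big(4K^2t^2(t+1)^2/\delta\big).$$

Call $J$ *full* at step $t$ if $\mu_{t-1}(J)\ge b_t\log_2|J|$, where $|J|$ is its number of indices. Request the smallest index that lies in no full window, if there is one.

There is one coverage test for each window $J$ and start time $s$. It has weight $1/(2K^2s(s+1))$ and factor $e^{\lambda(\mathrm{err}_t-\alpha)}$ at regular steps $t\ge s$ with index in $J$.

**Rule II (reflection).** Request the smallest $x$ with $S_{t-1}(x)<0$, if there is one.

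The coverage tests are indexed by *staircases*. A staircase consists of a start time $s\ge1$, an index $x$, integer cuts $x>a_1>\dots>a_r=0$, and integer durations $d_1,\dots,d_{r-1}\ge0$. Consider the regular steps from time $s$ on whose index $k$ is at most $x$. The first $d_1$ of them form stage 1, the next $d_2$ form stage 2, and so on. Stage $r$ never ends. The factor at a step of stage $i$ is

$$\exp\big(\gamma+\lambda(\mathrm{err}_t-\alpha)\,\mathbb 1(k>a_i)\big),$$

and the weight of the test is

$$\frac1{2K2^Ks(s+1)}\prod_{i<r}(1-e^{-\gamma})e^{-\gamma d_i}.$$

There are at most $K2^K$ choices of $x$ and the cuts, so these weights sum to at most $1/2$.

**Theorem 1.** Let $\ell_T=\log(2MT/(\alpha\varepsilon\delta))$, and define

$$\overline D_T=\frac{cL\,\ell_T}{\varepsilon}\quad\text{for Rule I},\qquad\overline D_T=\frac c\varepsilon\Big(\ell_T+\frac L{\alpha\varepsilon^2}\Big)\quad\text{for Rule II}.$$

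Width Balancing is well defined and has the following properties.

(i) On every path, $D_T\le\overline D_T$ for all $T$.

(ii) With probability at least $1-\delta$, for all $m$, all $T$ and all periods $\mathcal T\subseteq[1,T]$,

$$R_m(\mathcal T)\le\varepsilon|\mathcal T|+c\overline D_T/\alpha.$$

The same bound holds for $\mathbb ER_m(\mathcal T)$.

(iii) On every path, at most $\alpha\varepsilon T/4+c\overline D_T$ of the first $T$ steps are corrective.

*Proof.* **Step 1: the tests stay small.** We check the hypothesis of Lemma 1 with the random interval of Lemma 3. Parts (b) and (c) of that lemma handle the tests of Rule I and the score tests.

Consider a staircase that has started and is in stage $i$. If $x<k_0$, its factor is 1. Otherwise its factor is at most $e^\gamma\exp(\lambda(\mathrm{err}-\alpha)\mathbb 1(a_i<k\le x))$. Given $k$, the second exponential has mean at most 1. On the event $k=x$, which has probability at least $\rho$, its mean is at most $e^{-\alpha\lambda^2}\le1-\alpha\lambda^2/2$. The factor therefore has mean at most $e^\gamma(1-\gamma)\le1$.

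So the method is well defined and $V$ is a supermartingale. By Markov's inequality, the total number $N_{\rm safe}$ of safe steps satisfies

$$\mathbb EN_{\rm safe}\le\sum_{t\ge1}\frac\delta{t(t+1)}=\delta.$$

Only regular steps change $V$, and every factor is at most 2. Hence, on every path,

$$V_t\le2t(t+1)/\delta\quad\text{for all }t\ge1.\tag{2}$$

The running sum of $\mathrm{err}-\alpha$ over safe steps stays in $[-\alpha,1-\alpha]$. Consequently,

$$D_T\le1+2\max_{t\le T}\max_J|\mu_t(J)|.\tag{3}$$

**Step 2: coverage under Rule I.** By (2), the regular steps with index in $J$ contribute at most $b_t-1$ to $\mu(J)$ during any period inside $[1,t]$. Suppose the last corrective step up to time $t$ with index in $J$ occurred at time $\tau$. Then $J$ was not full at that step, so $\mu_\tau(J)\le b_t\log_2|J|+1$. If there is no such step, take $\tau=0$. In either case,

$$\mu_t(J)\le b_t\log_2(2|J|).\tag{4}$$

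For the lower bound, let $t$ be a regular step, and write $\mu=\mu_{t-1}$ and $b=b_t$. Every index lies in a full window. Given $J$, choose a minimal cover of it by full windows $J_1,\dots,J_r$, ordered from left to right. Their union $\widehat J$ is a window. By minimality, only consecutive members can intersect, and each member contains an index that lies in no other.

Let $O_i=J_i\cap J_{i+1}$, with $O_0=O_r=\varnothing$, and put $o_i=\max(2|O_i|,1)$. By (4), $\mu(O_i)\le b\log_2o_i$, and this also holds when $O_i$ is empty. Moreover,

$$|J_i|\ge|O_{i-1}|+|O_i|+1\ge\frac{o_{i-1}+o_i}2\ge\sqrt{o_{i-1}o_i}.$$

Since $o_0=o_r=1$, it follows that

$$\mu(\widehat J)=\sum_{i=1}^r\mu(J_i)-\sum_{i=1}^{r-1}\mu(O_i)\ge b\sum_{i=1}^r\log_2\sqrt{o_{i-1}o_i}-b\sum_{i=1}^{r-1}\log_2o_i=0.$$

The set $\widehat J\setminus J$ consists of at most two windows, so (4) gives $\mu(J)\ge-2b\log_2(2K)$. A regular step lowers $\mu(J)$ by at most $\alpha$, and no other step lowers it. Thus, at all times,

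$$|\mu_t(J)|\le2b_t\log_2(2K)+1.$$

Together with (3), this proves (i) for Rule I.

**Step 3: coverage under Rule II.** Before a regular step all the values $S(x)$ are nonnegative, so after it they are at least $-\alpha$. A corrective step at the first negative position $j$ adds $1-\alpha\ge\alpha$ to $S(x)$ for all $x\ge j$. Therefore $S_t(x)\ge-\alpha$ always, and immediately after a corrective step with index $j$,

$$S(x)\ge0\ \text{ for all }x,\qquad S(j)<1.\tag{5}$$

Fix $t$ and $x$, and go backwards in time from $(t_0,j_0)=(t,0)$. Given $(t_i,j_i)$ with $j_i<x$, let $t_{i+1}$ be the last corrective step up to time $t_i$ with index in $(j_i,x]$, and let $j_{i+1}$ be that index. If there is none, put $(t_{i+1},j_{i+1})=(0,x)$. Stop when $j_r=x$, which happens for some $r\le K$.

Let $\Sigma_i$ be the sum of $\mathrm{err}-\alpha$ over the regular steps in $(t_{i+1},t_i]$ with index in $(j_i,x]$. Using (5), or $S_0=0$ when $t_{i+1}=0$,

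$$\begin{aligned}S_{t_i}(x)-S_{t_i}(j_i)&=\Sigma_i+S_{t_{i+1}}(x)-S_{t_{i+1}}(j_i)\\&\le\Sigma_i+1+S_{t_{i+1}}(x)-S_{t_{i+1}}(j_{i+1}).\end{aligned}$$

Summing over $i$ gives $S_t(x)\le K+\Sigma$, where $\Sigma=\sum_{i<r}\Sigma_i$.

If $t_r=t$, then $\Sigma=0$. Otherwise, consider the staircase with start $t_r+1$, index $x$ and cuts $j_{r-1}>\dots>j_0$. As its durations, take the numbers of regular steps with index at most $x$ in the periods $(t_r,t_{r-1}],\dots,(t_2,t_1]$. At time $t$, its test is at least $\exp(\gamma\sum_id_i+\lambda\Sigma)$. The term $\gamma\sum_id_i$ cancels the dependence of its weight on the durations. Since $1-e^{-\gamma}\ge\gamma/2$, inequality (2) yields

$$\lambda\Sigma\le\log\big(4Kt^2(t+1)^2/\delta\big)+K\log(4/\gamma).$$

Each $\mu_t(J)$ is a difference of two values of $S_t$, and $K\log(4/\gamma)\le cL/(\alpha\varepsilon^2)$. With (3), this proves (i) for Rule II.

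**Step 4: efficiency.** Apply (2) to the score tests. For $0\le m\le M$ and $\mathcal T\subseteq[1,T]$,

$$\sum_{t\in\mathcal T\text{ regular}}X_{t,m}\le\varepsilon|\mathcal T|+c\,\ell_T/(\alpha\varepsilon).\tag{6}$$

On a corrective step, $W(C_t,y_t)\le2+2(1+\Delta)/\alpha\le4/\alpha$ and $X_{t,0}\le-4/\alpha$, so $X_{t,m}\le0$. On a safe step, $X_{t,m}\le11$. For $m\ge1$, therefore,

$$R_m(\mathcal T)=\sum_{t\in\mathcal T}X_{t,m}+\frac8\alpha Z(\mathcal T,[0,\infty])\le\varepsilon|\mathcal T|+\frac{c\,\ell_T}{\alpha\varepsilon}+\frac{8D_T}\alpha+11N_{\rm safe}.$$

Since $\mathbb EN_{\rm safe}\le\delta$, this proves (ii).

Finally, $1-\alpha$ times the number of corrective steps up to time $T$ equals $S_T(K)+\frac\alpha8\sum_{t\le T\text{ regular}}X_{t,0}$. Part (iii) follows from Steps 2 and 3 and from (6) with $m=0$. ∎

#### 3.1.2. Considerations on the method

Like the guarantee of ACI, the coverage bound holds on every path. The corrective steps are deliberate misses, comparable to the empty sets that ACI can report. By (iii), they make up at most a fraction $\varepsilon/4$ of all misses in the long run. Theorem 3(b) shows that any method improving on $\sqrt T$ must sometimes report an interval that wastes length outside the range of the data.

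Under Rule I, the sums over start times can be updated recursively, and $V_t$ is convex in $y_t$ between consecutive grid points and base endpoints. A regular step thus solves a linear program whose size is polynomial in $K$ and $M$ and independent of $t$.

The score bound also preserves the first property requested by Sebastián et al. If one base forecast tracks the difficulty correctly, so do the reported lengths.

**Corollary.** Suppose that, given the past and the base intervals, $y_t$ has a density at least $f>0$ on $[0,1]$, and that the endpoints of $B_{t,1}$ are its $\alpha/2$ and $1-\alpha/2$ quantiles. Then

$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E\big(|C_t|-|B_{t,1}|\big)^2\le(16+4\alpha/f)\,\varepsilon.$$

*Proof.* The conditional expected score is a sum of two convex functions, one for each endpoint. Each is minimized at the corresponding quantile $v^*$, is $2f/\alpha$-strongly convex on $[0,1]$, and has slope of modulus at least 1 outside. Let $v$ be a reported endpoint and $v'$ its projection onto $[0,1]$. Its excess $E$ is at least $(f/\alpha)(v'-v^*)^2+|v-v'|$. Since $|v-v'|\le4$, we get $(v-v^*)^2\le(8+2\alpha/f)E$. The squared error in length is at most twice the sum of the squared errors in the endpoints, and Theorem 1(ii) finishes the proof. ∎

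### 3.2. Multiscale Widening

A user who does not object to overcoverage has no need for deliberate misses. For this user, ranges of lengths can be replaced by arbitrary sets of lengths.

Take a single base interval $B_t$. Let there be $G$ groups of time steps, possibly overlapping, whose membership is revealed together with $B_t$. The method reports the interval with the same centre as $B_t$ and some length $w\ge|B_t|$.

Each length in use may contribute its own excess misses, and a larger coverage margin makes that contribution smaller. We therefore allow a few coarse lengths with a small margin and many fine lengths with a large margin. Dyadic families of grids are also used in calibration by Dagan et al. (2025).

Let $h$ be the smallest positive integer with $(4h+6)2^{-h}\le\varepsilon/2$. For $0\le j\le h$, level $j$ has margin $\eta_j=2^{j-h}$ and consists of the $2^j$ multiples of $2^{1-j}$ in $(0,2]$. An action is a pair $(j,w)$ with $w$ in level $j$ and $w\ge|B_t|$. Put

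$$H=\sum_{j=0}^h\frac{2^j}{\eta_j}=(h+1)2^h\le\frac{c\log^2(2/\varepsilon)}\varepsilon.$$

For each group $g$ there are two kinds of test.

- For each $(j,w)$, a test of weight $1/(2GH\eta_j)$ has factor $e^{\eta_j(\mathrm{err}_t-\alpha)}$ when $t\in g$ and the action is $(j,w)$.
- A test of weight $1/(2G)$ has factor $e^{\kappa(X_t-\varepsilon)}$ when $t\in g$, where $X_t=W(C_t,y_t)-W(B_t,y_t)$.

Multiscale Widening draws every action as in Lemma 1.

**Theorem 2.** The method is well defined. With probability at least $1-\delta$, for every $T$, every group $g$ and every set $I$ of lengths,

$$\sum_{t\le T,\ t\in g,\ |C_t|\in I}(\mathrm{err}_t-\alpha)\le H\log\Big(1+\frac{2G}\delta\Big),\qquad\sum_{t\le T,\ t\in g}(X_t-\varepsilon)\le\frac1\kappa\log\frac{2G}\delta.$$

The second sum has expectation at most $\kappa^{-1}\log(2G)$.

*Proof.* Fix a law of $Y$. Let $p(w)$ be the miss probability at length $w$, and put $\sigma(w)=1-p(w)/\alpha$. This function is nondecreasing and right-continuous, and $\sigma(2)=1$. It is the right derivative of the expected score, so length $w$ has $\mathbb EX_t=\int_{|B_t|}^w\sigma$.

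Let $z_i$ be the smallest $w\ge|B_t|$ with $\sigma(w)\ge\eta_i$. Let $w_i$ be the smallest point of level $i$ with $w_i\ge z_i$, so that $w_i\le z_i+2^{1-i}$. Choose the smallest $j$ with $\sigma(w_j)<2\eta_j$. It exists because $\eta_h=1$.

For $i<j$ we have $\sigma(w_i)\ge\eta_{i+1}$, and hence $z_{i+1}\le w_i\le z_i+2^{1-i}$. On $[z_i,z_{i+1})$ we have $\sigma<2\eta_i$, so this segment contributes at most $4\cdot2^{-h}$ to the integral. The same bound holds for $[z_j,w_j]$. The initial segment $[|B_t|,z_0)$ contributes at most $2\cdot2^{-h}$. The action $(j,w_j)$ therefore satisfies

$$\mathbb EX_t\le(4h+6)2^{-h}\le\varepsilon/2,\qquad p(w_j)\le\alpha(1-\eta_j).$$

Also $-2/\alpha\le X_t\le2$. By Lemma 2, every factor has mean at most 1, so Lemma 1 applies.

With probability at least $1-\delta$, we have $V_T\le1/\delta$ for all $T$. This gives the second inequality. For the first, let $Z_{j,w}$ be the sum of $\mathrm{err}_t-\alpha$ over the steps $t\le T$ in $g$ with action $(j,w)$. The numbers $1/(H\eta_j)$ sum to 1 over all pairs $(j,w)$. By Jensen's inequality,

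$$\frac1H\sum_{j,w}(Z_{j,w})_+\le\log\sum_{j,w}\frac{1+e^{\eta_jZ_{j,w}}}{H\eta_j}\le\log\Big(1+\frac{2G}\delta\Big).$$

The sum over any set of lengths is at most $\sum_{j,w}(Z_{j,w})_+$. The bound in expectation follows from $\mathbb EV_T\le1$ and Jensen's inequality. ∎

For a known horizon and fixed $\alpha$, the choice $\varepsilon=T^{-1/2}$ makes both the excess misses and the excess score of order $\sqrt T$ in every group, up to logarithms.

## 4. Three synthetic examples

The following examples limit what other methods can achieve. Each has a single constant base interval, and $R$ denotes the excess score over $[1,T]$. Competing methods may report empty or unbounded intervals, which have infinite score.

**Theorem 3.** There are universal constants $c,c_0,c_1>0$ for which the following statements hold.

(a) For every $\varepsilon\le c_0$, there is an i.i.d. sequence, whose base interval is the true central interval, with the following property. If $\alpha\varepsilon^2T\ge c_1$, every method with $\mathbb ER\le\varepsilon T$ satisfies

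$$\mathbb P\Big(D_T\ge\frac{c\log(\alpha\varepsilon^2T)}\varepsilon\Big)\ge\frac12,\qquad\mathbb P\Big(\max_{t\le T}Z\big([1,t],[0,\tfrac12)\big)\ge\frac c\varepsilon\Big)\ge\frac15.$$

(b) Let the data be i.i.d. uniform on $[0,1]$, and let $\alpha T\ge c_1$. If each reported interval either contains $[0,1]$ or is contained in it, then $\mathbb P(D_T\ge c\sqrt{\alpha T})\ge1/2$.

(c) For every deterministic method, there is a sequence on which $R+3D_T/\alpha\ge T$ for all $T$.

The first part of (a) is an instance of the Erdős–Rényi (1970) phenomenon. Part (b) exploits the fluctuations of exactly calibrated errors, as do Gui et al. (2026). Part (c) adapts the argument of Oakes (1985).

*Proof.* We use two facts.

First, suppose steps are selected before their outcomes are seen, and each selected step has conditional miss probability $q_t\ge p$. Keep each miss with probability $p/q_t$. This shows that the successive selected errors dominate i.i.d. Bernoulli$(p)$ variables $\xi_1,\xi_2,\dots$, which we extend independently after the last selection. The symmetric statement holds when $q_t\le p$.

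Second, if $dp(1-p)$ exceeds a universal constant, the Berry–Esseen theorem gives, for either sign,

$$\mathbb P\Big(\pm\sum_{i\le d}(\xi_i-p)\ge\tfrac12\sqrt{dp(1-p)}\Big)\ge0.3.\tag{7}$$

**(a)** Put $\eta=40\varepsilon\le1/2$ and $p=\alpha(1-\eta)$. Let $Y$ equal $0$ and $1$ with probability $p/2$ each, and $1/2$ otherwise. The central interval is $B=\{1/2\}$. At its endpoints the expected score has the subgradient $(-\eta,\eta)$, so every interval $C$ satisfies

$$\mathbb EW(C,Y)-\mathbb EW(B,Y)\ge\eta|C|.$$

Call a step *short* if $|C_t|<1/2$. The expected number of other steps is at most $2\varepsilon T/\eta=T/20$. Thus, with probability at least $0.9$, at least $T/2$ steps are short. A short interval contains at most one of the three possible outcomes, so it misses with probability at least $p$. The errors on short steps therefore dominate an i.i.d. Bernoulli$(p)$ sequence $\xi$.

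Put $\Lambda=\alpha\eta^2T$ and $d=\lceil\log\Lambda/(64\alpha\eta^2)\rceil$. Consider the event

$$A=\Big\{\sum_{i\le d}(\xi_i-\alpha)\ge d\alpha\eta/2\Big\}.$$

Let $\mathbb Q$ be the law under which $\xi_1,\dots,\xi_d$ are independent with mean $q=\alpha(1+\eta)$. For large $c_1$, Chebyshev's inequality gives $\mathbb Q(A^c)\le6/(d\alpha\eta^2)\le1/2$. By the data processing inequality,

$$\tfrac12\log\frac1{\mathbb P(A)}-\log2\le\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{d(q-p)^2}{p(1-p)}\le16d\alpha\eta^2.$$

Since $d\alpha\eta^2\le(\log\Lambda)/64+1/8$, we obtain $\mathbb P(A)\ge\Lambda^{-1/2}/(4e^4)$.

The first $T/2$ terms of $\xi$ contain at least $\lfloor16\Lambda/\log\Lambda\rfloor$ disjoint blocks of length $d$. For large $c_1$, with probability at least $0.6$, one of these blocks has

$$\sum(\xi_i-\alpha)\ge\frac{d\alpha\eta}2\ge\frac{\log\Lambda}{128\eta}.$$

When there are at least $T/2$ short steps, this block corresponds to a period inside $[1,T]$ and to the range of lengths $[0,1/2)$. This proves the first claim.

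For the second, take $d=\lfloor1/(64\alpha\eta^2)\rfloor\le T/2$. We have $dp(1-p)\ge d\alpha/4$, which is large when $c_0$ is small. By (7), with probability at least $0.3$,

$$\sum_{i\le d}(\xi_i-\alpha)\ge\tfrac14\sqrt{d\alpha}-d\alpha\eta\ge\tfrac18\sqrt{d\alpha}\ge c/\varepsilon.$$

Subtracting the probability $0.1$ of having too few short steps gives the claim.

**(b)** Each permitted interval misses with probability $(1-|C_t|)_+$. This is at least $\alpha$ for lengths in $[0,1-\alpha]$, and at most $\alpha$ for lengths in $(1-\alpha,\infty]$. Couple the errors in each range with a Bernoulli$(\alpha)$ sequence, from below and from above respectively.

In each sequence, take the first ten blocks of length $\lfloor T/20\rfloor$. By (7), except with probability $2(0.7)^{10}<1/2$, both sequences have a block that deviates by $c\sqrt{\alpha T}$ in the required direction. One of the two ranges is used at least $T/2$ times, so its deviation occurs by time $T$.

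**(c)** Take $B_t=\{1/2\}$. If $|C_t|<1$, choose $y_t\in\{0,1\}$ outside $C_t$. The excess score of this step is at least $-1/\alpha$. Otherwise choose $y_t=1/2$, which gives excess at least 1. Because the method is deterministic, this defines a fixed sequence.

If $N$ of the first $T$ steps are of the first kind, then $D_T\ge(1-\alpha)N$, and

$$R\ge T-(1+1/\alpha)N\ge T-3D_T/\alpha.\qquad∎$$

Theorems 1 and 3(a) determine the price of the property. For fixed $\alpha$ and $\varepsilon\le c_0/2$, Rule II has $\limsup\mathbb ER/T\le\varepsilon$ and $\limsup D_T/\log T\le c/\varepsilon$. Conversely, apply (a) with $2\varepsilon$ to any method with the same score guarantee. On one i.i.d. sequence and for all large $T$, its $D_T$ is at least of order $\varepsilon^{-1}\log T$ with probability at least $1/2$. **The optimal growth of $D_T$ is therefore $\Theta(\varepsilon^{-1}\log T)$, with constants independent of $\alpha$ and $\varepsilon$.** The second claim in (a) shows that the factor $1/\varepsilon$ in Theorem 2 is also necessary.

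Part (b) covers every method that widens or narrows the true central interval symmetrically. This includes ACI, WACI and multivalid threshold methods applied to the usual score of conformalized quantile regression. Part (c) shows that no tuning of ACI or WACI makes both $D_T$ and the excess score sublinear on all sequences.

## 5. Conclusions and future work

Coverage can be made independent of the reported length on any bounded time series. At an excess Winkler score of $\varepsilon$ per step, the best possible cumulative error over all ranges of lengths and all periods grows like $\varepsilon^{-1}\log T$. Reaching this order requires randomization and moving the interval. If only undercoverage is penalized, widening suffices, and the error stays bounded over all sets of lengths.

The results are theoretical. The constants have not been optimized and are large, no experiments are reported, and the range of the outcomes must be known. Rule II attains the optimal order only once $\log T$ exceeds its additive term $L/(\alpha\varepsilon^2)$, while the bound for Rule I has an extra factor $L$ at every horizon. We leave open whether a single rule can avoid both losses.
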